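# Persistent Context Uncertainty in Contextual Bandits: Minimax Regret and a Sharp Decay Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems rank items using learned embeddings, whose errors can persist for a long time. Wang, Ma, Ding and Wang (2022) obtained regret $\tilde O(\sqrt{dT})$ for linear contextual bandits whose embeddings have standard deviation at most $1/\sqrt t$ in round $t$. We determine the minimax regret, up to logarithmic factors, for large catalogs and much larger uncertainty. Errors may depend on each other arbitrarily over time and within unknown clusters of $\kappa$ items. For $\kappa=1$ and constant standard deviation $\sigma$, the rate is $\sqrt{dT}+d^{1/3}\sigma^{2/3}T^{5/6}+\sigma T$, whereas earlier methods give $\sqrt{dT}+\sqrt d\,\sigma T$. The rate $\sqrt{dT}$ survives uncertainty as large as $\max\{1,(d/\kappa)^{1/4}\}/\sqrt t$, and this threshold is sharp.

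## 1 Introduction

A recommender rarely knows the true features of its items. Wang et al. (2022) model this as *context uncertainty*. The learner sees the mean and covariance of each $d$-dimensional embedding, and competes with an oracle that sees the embeddings themselves. Their main theorem gives regret $O(\sqrt{dT\ln^3(KT\ln T/\delta)})$ for $K$ items, provided the standard deviations in round $t$ are at most $\sigma_t=1/\sqrt t$. For other schedules, their confidence width costs $\sqrt d\sum_t\sigma_t$.

How much uncertainty can a learner tolerate? Errors that are redrawn in every round are simply extra noise. But a movie that is embedded badly today will probably be embedded badly tomorrow, so recommending it repeatedly does not average its error away. One can still hope to average over *different* movies.

The obstacle is selection bias. Items with favorable errors are recommended more often, and they bring those errors into all later data. Splitting the rounds into separate samples, as SupLinUCB does, no longer gives independence.

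Let $Q\ge\max\{1,\sum_t\sigma_t^2\}$, and suppose errors are independent across clusters of at most $\kappa$ items. The choice $\kappa=K$ assumes no independence at all. Put
$$\Gamma=\min\{dQ,\ (\kappa d^2Q^2)^{1/3}\}.$$
This paper makes three contributions.

1. We give an algorithm, TierREN, with regret $\tilde O(\sqrt{dT}+\sqrt{\Gamma T}+\sum_t\sigma_t)$. For $\sigma_t=1/\sqrt t$ it recovers the theorem of Wang et al., including its logarithmic factors, for every $\kappa$.
2. We prove a matching lower bound for large catalogs, up to logarithmic factors.
3. We find the largest uncertainty compatible with regret $\tilde O(\sqrt{dT})$. For independent items it is $d^{1/4}/\sqrt t$. For large catalogs without any independence, $1/\sqrt t$ cannot be improved.

For $\kappa=1$ the comparison is as follows, with logarithms omitted.

| $\sigma_t$ | Earlier bounds with logarithmic dependence on $K$ | This paper (tight) |
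|---|---|---|
| $1/\sqrt t$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| $d^{1/4}/\sqrt t$ | $d^{3/4}\sqrt T$ | $\sqrt{dT}$ |
| $\sqrt{d/t}$ | $d\sqrt T$ | $d^{2/3}\sqrt T$ |
| $\sigma$ | $\sqrt{dT}+\sqrt d\,\sigma T$ | $\sqrt{dT}+d^{1/3}\sigma^{2/3}T^{5/6}+\sigma T$ |

## 2 Related Work

**Contextual Bandits.** Layered elimination is due to Auer (2002) and Chu et al. (2011). Li, Wang and Zhou (2019) obtained the optimal rate for exact contexts up to iterated logarithms. These analyses, like that of Wang et al., need the observed contexts to be fixed in advance. Jin (2026) showed that adaptive contexts force regret $\Omega(K^{1/4}\sqrt{dT})$ when $2\le K\le d$ and $T\ge d^2$. His upper bound aggregates experts that apply sparse repairs to a ridge estimate, and our correction step builds on that idea.

**Uncertain and Misspecified Contexts.** Kirschner and Krause (2019) absorb freshly drawn context errors into the noise. Zhu and Kveton (2022) study Bayes regret with a static random effect for each arm. Arbitrarily persistent errors can be treated as misspecification of size $\varepsilon=\tilde O(\sigma)$. This gives $\tilde O(\sqrt{dT}+\sqrt d\,\varepsilon T)$ (Takemura et al. 2021), the closest earlier bound we know for our problem. SquareCB gives $\tilde O(\sqrt{KdT}+\sqrt K\varepsilon T)$ (Foster and Rakhlin 2020), which is useful for small catalogs.

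Nearly orthogonal features show that the factor $\sqrt d$ is necessary for adversarial errors (Du et al. 2020; Lattimore, Szepesvári and Weisz 2020). Our lower bound places one such construction inside each cluster.

**Adaptive Data Analysis.** Controlling selection bias through noise and short descriptions follows Dwork et al. (2015). Keeping a public predictor that changes rarely follows Hardt and Rothblum (2010). We also use defensive forecasting (Vovk, Takemura and Shafer 2005), randomized rounding of rewards (Agrawal and Goyal 2012), and the classical perceptron argument.

## 3 Tiered Exploration

This section sets up the model, describes the three components of TierREN, and assembles them.

### 3.1 Notation and Model

There are $T\ge2$ rounds and $K\ge2$ items. In round $t$ the learner sees $\mu_{t,k}\in\mathbb R^d$ and $\Sigma_{t,k}$ for all $k$. It recommends an item $k_t$ and observes $r_{t,k_t}$. Vector norms are Euclidean.

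**Assumption 1.** The means, the covariances and the unknown $\theta^*$ are fixed in advance, with $\|\mu_{t,k}\|\le1$ and $\|\theta^*\|\le1$. Each hidden context has marginal law $x^*_{t,k}\sim\mathcal N(\mu_{t,k},\Sigma_{t,k})$, where $\Sigma_{t,k}\preceq\sigma_t^2I$. Given all hidden contexts, the past and $k_t$, each $r_{t,k}-x_{t,k}^{*\top}\theta^*$ is centered and $1$-sub-Gaussian.

**Assumption 2.** The items can be partitioned into clusters of size at most $\kappa$ such that the arrays $(x^*_{t,k})_{t\le T,\,k\in C}$ of different clusters $C$ are independent.

The learner knows $\sigma_t$, $Q$ and $\kappa$. It knows neither the partition nor the joint law inside a cluster. Write
$$\bar f_{t,k}=\mu_{t,k}^\top\theta^*,\qquad b_{t,k}=(x^*_{t,k}-\mu_{t,k})^\top\theta^*,\qquad f_{t,k}=\bar f_{t,k}+b_{t,k}.$$
We use the regret of Wang et al.,
$$B(T)=\sum_{t=1}^T(r_{t,k_t^*}-r_{t,k_t}),\qquad k_t^*\in\arg\max_k f_{t,k}.$$

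### 3.2 Tiers, Coarse Labels and Audits

**Tiers.** We fit separate regressions for rarely and frequently sampled items. Rarely sampled items may be numerous, but each has little influence. Frequently sampled items can bias a regression, but they are few enough to check directly.

**Coarse Labels.** Regression rewards are randomly rounded to two widely separated values. This limits what later decisions reveal about the errors. Let $\operatorname{round}_R(r)\in\{-R,R\}$ be random, with mean equal to $r$ clipped to $[-R,R]$.

**Audits.** Occasional checks use finer labels. They affect later decisions only through a small number of corrections, called *patches*.

### 3.3 The TierREN Algorithm

**Parameters.** For $\delta\in(0,1)$, set
$$L=10\ln\frac{8KT}{\delta},\qquad \alpha^2=\max\Big\{1,\min\Big\{\frac QL,\Big(\frac{\kappa Q^2}{d}\Big)^{1/3}\Big\}\Big\},$$
$$\beta_t=\sigma_t\sqrt{2L},\quad H=6\alpha L,\quad M=Q/\alpha^2,\quad M_j=\min\{2^j,M\},\quad \Delta_s=2^{-s}.$$
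Then $L>34$, $M\ge1$, $\sum_t\beta_t^2\le2LQ$ and $\alpha^2d\le d+\Gamma$.

If $M\le L$, we use the *plain mode*: $J=0$, $q_0=\infty$ and $\Delta_*=1/T$. Otherwise we use the *tiered mode*:
$$J=\lceil\log_2T\rceil+1,\quad q_j=\frac{2^j\alpha^2}{8\kappa L^2M},\quad m_j=\frac{2LQ}{q_{j-1}},\quad \Delta_*=L^4\alpha\sqrt{d/T}.$$
If $\Delta_*>1$, the algorithm always recommends item 1. Otherwise, since the tiered mode has $\alpha^6d\ge\kappa Q^2$,
$$\frac{2LQ}{q_0}=16L^3\kappa M^2\le16L^3\alpha^2d\le\alpha\sqrt{dT}\le T.\tag{1}$$

**Cells.** At each level $s$, every item has a *load*, initially zero. Its *tier* is the smallest $j\ge0$ such that its load is below $q_j$. The loads at a level sum to at most $2LQ$. Hence tier $j\ge1$ holds at most $m_j$ items, and by (1) no tier exceeds $J$.

A pair $(s,j)$ is a *cell*. It stores a set of rounds $\Psi$, initially empty, and vectors $y,c\in\mathbb R^T$, initially zero. For an item $k$ currently in the cell, define
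$$A=I+\sum_{\tau\in\Psi}\mu_{\tau,k_\tau}\mu_{\tau,k_\tau}^\top,\qquad w_{t,k}=\sqrt{\mu_{t,k}^\top A^{-1}\mu_{t,k}}.$$
Let $a_{t,k}\in\mathbb R^T$ have entries $\mu_{t,k}^\top A^{-1}\mu_{\tau,k_\tau}$ for $\tau\in\Psi$, and zeros elsewhere. Thus $a_{t,k}^\top y$ is the ridge prediction.

**Algorithm 1 (TierREN, round $t$).** If $\beta_t^2>q_0$, *skip* the round by recommending item 1. Otherwise set $\hat A_1=[K]$ and repeat the following for $s=1,2,\dots$. The round ends with the step that recommends an item.

1. **Stop.** If $\Delta_s<\max\{\beta_t,\Delta_*\}$, recommend the first item of $\hat A_s$.
2. **Fit.** If some $k\in\hat A_s$ has $w_{t,k}>\Delta_s/H$, recommend the first such item. In its cell, add $t$ to $\Psi$ and set $y_t=\operatorname{round}_{3\alpha\sqrt L}(r_{t,k})$. Then add $\beta_t^2$ to its load.
3. **Score.** For each $k\in\hat A_s$, compute $\hat r_{t,k}=a_{t,k}^\top(y-c)$ in its cell.
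4. **Audit.** Select at most one item of $\hat A_s$, giving each item of tier $j\ge1$ probability $p_{s,j}=\Delta_*/(\Delta_sJm_j)$. If an item is selected, recommend it and run Algorithm 2.
5. **Eliminate.** Set $\hat A_{s+1}=\{k\in\hat A_s:\hat r_{t,k}\ge\max_{k'\in\hat A_s}\hat r_{t,k'}-50\Delta_s\}$.

The probabilities in Step 4 sum to at most $\Delta_*/\Delta_s\le1$. At most $\log_2T\le L$ levels pass Step 1, and $J+1\le L$.

For audits, each cell keeps a weight $\omega(g)$ for every $g\in\mathbb R^T$, initially $1$. With $\Delta=\Delta_s$, put
$$\pi=\mathcal N\Big(0,\frac{H^2}{2L}I_T\Big),\qquad\eta=\frac{\Delta}{144L},\qquad\gamma=\eta\Delta.$$
Let $\psi$ be the odd function that is $0$ on $[0,5\Delta]$, is $1$ on $[6\Delta,\infty)$, and is linear in between.

**Algorithm 2 (audit in cell $(s,j)$, with $a=a_{t,k}$ and $\hat r=\hat r_{t,k}$).**

1. Let $e_g$ be $a^\top(y-g)$ clipped to $[-1,1]$. Let $\phi$ be the smallest point of $[-1,1]$ with $\int\psi(e_g-\phi)\,\omega(g)\,d\pi(g)=0$.
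2. Draw $z=\operatorname{round}_{3\sqrt L}(r_{t,k})$. Multiply each $\omega(g)$ by $1+\eta\,\psi(e_g-\phi)(z-\phi)$.
3. Toss a coin with heads probability $\gamma$. Call the audit a *dispute* if $|\hat r-\phi|>14\Delta$.
4. On a dispute with heads, if the cell has had at most $31LM_j$ patches, apply the patch
$$c\leftarrow\Pi(c+\chi H^2a/\Delta),\qquad\chi=\operatorname{sign}(\hat r-\phi),$$
where $\Pi$ projects onto the ball of radius $H\sqrt{M_j}$ about zero.

The multipliers in Step 2 lie in $[1/2,3/2]$. The integral in Step 1 is continuous in $\phi$, nonnegative at $-1$ and nonpositive at $1$, so $\phi$ exists.

## 4 Theoretical Analysis

We first establish a confidence bound, then derive the regret bound and show that it is tight. The proofs are in the Appendix.

### 4.1 Confidence Bound for Persistent Errors

In the *ideal run*, each $b_{t,k}$ is clipped to $[-\beta_t,\beta_t]$, and $f=\bar f+b$ uses the clipped value. Every label takes its usual two values and has conditional mean exactly $f_{t,k_t}$.

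**Lemma 1.** The real and ideal runs can be coupled so that, with probability at least $1-3KTe^{-L}$, no error is clipped and both runs recommend the same items.

Lemmas 2–4 concern the ideal run. A *query* of a cell is a pair $(t,k)$ scored by that cell. Let $\mathcal F_s$ be generated by all the errors, the random seeds of levels below $s$, and the seeds of the fit labels at level $s$.

**Lemma 2 (Confidence Bound).** For each cell $(s,j)$ there are an $\mathcal F_s$-measurable vector $u$ and an event $\mathcal E\in\mathcal F_s$ of probability at least $1-3KTe^{-L}$ on which
$$\|u\|\le H\sqrt{M_j},\qquad |a_{t,k}^\top(y-u)-\bar f_{t,k}|\le2\Delta_s\quad\text{for every query of the cell}.$$

So one short vector corrects all predictions of a cell. Its squared length is bounded in proportion to $2^j$, while the size $m_j$ of the tier is proportional to $2^{-j}$. The cost of auditing depends only on their product.

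### 4.2 Regret Bound

Call a query at level $s$ *wrong* if $|\hat r_{t,k}-f_{t,k}|>24\Delta_s$.

**Lemma 3.** Condition on $\mathcal F_s$ and suppose $\mathcal E$ holds. If $j=0$, the cell has no wrong queries. If $j\ge1$, then with probability at least $1-4e^{-L}$ it has at most $132LM_j/(\gamma p_{s,j})$ wrong queries.

**Lemma 4.** A cell at level $s$ has at most $2H^2d\ln(1+T)/\Delta_s^2$ fit rounds.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, TierREN satisfies
$$B(T)\le C\Big(L^5\sqrt{T(d+\Gamma)}+\sqrt L\sum_{t=1}^T\sigma_t\Big),$$
where $C$ is a universal constant. If $Q\le L$, the bound improves to $B(T)\le C\sqrt{dTL^3}$.

For $\sigma_t=1/\sqrt t$ we may take $Q=1+\ln T\le L$. The last statement with $\kappa=K$ is then the theorem of Wang et al.

### 4.3 Lower Bound and Decay Threshold

**Theorem 2.** Let $d\ge2$, $T\ge d^2$, $1\le Q\le T/d$ and $K\ge\min\{\kappa d,2dQ\}$. For every algorithm there is an instance satisfying Assumptions 1 and 2, with $\sigma_t=\sqrt{Q/T}$, on which
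$$\mathbb E B(T)\ge c_0\Big(\sqrt{dT}+\sqrt{\frac{\Gamma T}{\ln(2T)}}+\sum_{t=1}^T\sigma_t\Big),$$
where $c_0>0$ is a universal constant.

**Corollary 1.** Let $\lambda_*=\max\{1,(d/\kappa)^{1/4}\}$. The schedule $\sigma_t=\lambda_*/\sqrt t$ admits regret $\tilde O(\sqrt{dT})$. For $\rho\ge1$, $d\ge2$ and sufficiently large $T$ and $K$, the schedule $\sigma_t=\rho\lambda_*/\sqrt t$ forces worst-case expected regret $\Omega(\rho^{2/3}\sqrt{dT/\ln T})$.

## 5 Conclusion

Persistent embedding errors have their own minimax rate, between those of fresh noise and adversarial misspecification. For independent items, the uncertainty allowed by Wang et al. can be multiplied by $d^{1/4}$, and by no more up to logarithms. Once $Q\ge\kappa d^2$, the cost of uncertainty no longer depends on the dimension.

These results are statistical. We do not know how to evaluate the integral in Algorithm 2 efficiently, and we have not optimized the logarithms. Our hard instances have Gaussian marginals but are not jointly Gaussian, so joint Gaussianity might permit a better rate. We also do not treat the optimal dependence on small $K$, or uncertainty schedules that react to the learner's recommendations.

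## Appendix: Proofs

### A.1 Two Concentration Inequalities

Let $X_i\in[0,1]$ be a finite adapted sequence with conditional means $p_i$. Each of
$$\sum_iX_i\le2\sum_ip_i+L,\qquad\sum_ip_i\le2\sum_iX_i+2L\tag{2}$$
fails with probability at most $e^{-L}$. This is Markov's inequality for the supermartingales $\exp\sum_i(X_i-2p_i)$ and $\exp\sum_i(p_i/2-X_i)$.

Talagrand's convex distance inequality (Talagrand 1995, Theorem 4.1.1) states that if $X$ has independent components, then
$$\Pr(X\in E)\Pr(d_c(X,E)\ge x)\le e^{-x^2/4},\qquad d_c(X,E)=\sup_{v\ge0,\,\|v\|\le1}\ \inf_{Y\in E}\sum_iv_i\mathbf 1\{X_i\ne Y_i\}.$$
Suppose the components are vectors with $\|X_i\|^2\le q$, and $\mathcal C$ is a closed convex set with $\Pr(X\in\mathcal C)\ge1/2$. Then
$$\Pr(\operatorname{dist}(X,\mathcal C)>r)\le2e^{-r^2/(16q)}.\tag{3}$$
Indeed, let $E$ consist of the points of $\mathcal C$ whose components obey the same norm bound. If the distance exceeds $r$, a separating unit vector $e$ gives, for every $Y\in E$,
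$$r\le e^\top(X-Y)\le2\sqrt q\sum_i\|e_i\|\mathbf 1\{X_i\ne Y_i\}.$$
Hence $d_c(X,E)\ge r/(2\sqrt q)$.

### A.2 Proof of Lemma 1

Each $b_{t,k}$ is a centered Gaussian with variance at most $\sigma_t^2$. So some error is clipped with probability at most $2KTe^{-L}$.

Suppose none is. Labels are drawn only when $\beta_t\le\Delta_s\le1$, so $|f_{t,k_t}|\le2$ in those rounds. Both rounding radii are at least $2+2\sqrt L$. Clipping the reward therefore changes its conditional mean by at most
$$\int_{2\sqrt L}^\infty2e^{-x^2/2}\,dx\le e^{-2L}.$$
The conditional laws of the real and ideal labels are thus within $e^{-2L}$ in total variation. Couple them round by round. ∎

The clipped errors remain independent across clusters. They also remain centered, because their marginals are symmetric.

### A.3 Proof of Lemma 2

Fix a cell $(s,j)$ and write $\Delta=\Delta_s$. Generate the ideal run from independent uniform seeds, independent of the errors. Each round and level has separate seeds for the fit label, the audit selection, the audit label and the coin.

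The cell's *design* consists of its final set $\Psi$, the items recommended in those rounds, and its queries with their vectors $a_{t,k}$.

**Step 1: label noise.** No level changes the state of a lower level. Hence the errors and the seeds below level $s$ determine which rounds reach level $s$, and with which sets $\hat A_s$. These determine the design, because the Stop and Fit decisions use no labels or audits of level $s$.

Let $\mathbf b\in\mathbb R^T$ have entries $b_{\tau,k_\tau}$ on $\Psi$ and zeros elsewhere. For any query, dropping its subscripts, we have
$$\|a\|^2=\mu^\top A^{-1}(A-I)A^{-1}\mu\le w^2\le\Delta^2/H^2,$$
$$a^\top(y-\mathbf b)-\bar f=\sum_{\tau\in\Psi}a_\tau(y_\tau-f_{\tau,k_\tau})-\mu^\top A^{-1}\theta^*.$$
The last term has absolute value at most $w$. Given the errors and the lower seeds, the labels are independent, take values $\pm3\alpha\sqrt L$, and have means $f_{\tau,k_\tau}$. By Hoeffding's inequality, with probability at least $1-2KTe^{-L}$, every query satisfies
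$$|a^\top(y-\mathbf b)-\bar f|\le(3\sqrt2\,\alpha L+1)w\le\Delta.\tag{4}$$

Define the closed symmetric convex set
$$\mathcal C=\{v\in\mathbb R^T:|a^\top v|\le\Delta\text{ for every query of the cell}\}.$$
Let $u$ be $\mathbf b$ minus its projection onto $\mathcal C$. Then (4) gives $|a^\top(y-u)-\bar f|\le2\Delta$. Let $\mathcal E$ be the event that (4) holds for all queries and $\|u\|^2\le H^2M_j$. Both $u$ and $\mathcal E$ are $\mathcal F_s$-measurable. It remains to show
$$\Pr\big(\operatorname{dist}(\mathbf b,\mathcal C)^2>H^2M_j\big)\le e^{-L}.\tag{5}$$

The squared distance is at most $\|\mathbf b\|^2\le2LQ=2L\alpha^2M$. This settles (5) in the plain mode and whenever $2^j\ge M$. So assume the tiered mode and $2^j<M$.

**Step 2: a design independent of the errors.** Fix any design that the Fit and Score steps can produce, and draw the errors independently of it.

Before an item's last fit round in this cell, its load is below $q_j$, and that round adds at most $q_0$. Hence the entries of $\mathbf b$ belonging to one item have squared norm at most $2q_j$. Grouped by cluster, $\mathbf b$ consists of independent centered blocks of squared norm at most $2\kappa q_j$.

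Since $\kappa q_j\le\alpha^2$, Hoeffding's inequality gives
$$\Pr(|a^\top\mathbf b|>\Delta)\le2e^{-H^2/(4\kappa q_j)}\le2e^{-L}$$
for each query. Thus $\Pr(\mathbf b\in\mathcal C)\ge1/2$. By (3),
$$\Pr\big(\operatorname{dist}(\mathbf b,\mathcal C)^2>H^22^j\big)\le2\exp\Big(-\frac{H^22^j}{32\kappa q_j}\Big)=2e^{-9L^4M}.\tag{6}$$

**Step 3: the actual design.** A *script* is a vector $(\chi_t)\in\{-1,0,1\}^T$ with at most $32L^3M$ nonzero entries. There are at most
$$(2T+1)^{32L^3M}\le e^{3.2L^4M}$$
scripts. In a *scripted run*, Algorithm 2 is replaced by the following rule: if $\chi_t\ne0$, patch the audited cell with sign $\chi_t$, using the audited item's vector $a$.

The ideal run has at most $L^2$ cells, each patched at most $32LM$ times. Its patch signs therefore form a script. By induction on $t$, the run with that script, the same errors and the same seeds has the same design. So it suffices to bound the event in (5) for each fixed script and take a union bound.

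Fix a script. Its run is determined by the selection seeds and the fit labels. Let $P$ be the joint law of these variables and the errors. Let $P_0$ be the law obtained when all fit labels, at all levels, have mean $\bar f_{t,k_t}$ instead of $f_{t,k_t}$. Under $P_0$ the design is independent of the errors, so (6) applies.

Put $R=3\alpha\sqrt L$. Given the errors, the selection seeds and the past, the likelihood ratio of a fit label has second moment under $P_0$ equal to
$$1+\frac{b_{t,k_t}^2}{R^2-\bar f_{t,k_t}^2}\le\exp(2\beta_t^2/R^2).$$
Each round has at most one fit label, so $\mathbb E_0(dP/dP_0)^2\le e^{4LQ/R^2}\le e^M$. By Cauchy–Schwarz and the union bound, the probability in (5) is at most
$$e^{3.2L^4M}\sqrt{2e^Me^{-9L^4M}}\le e^{-L}.\qquad∎$$

### A.4 Proof of Lemma 3

Write $\Delta=\Delta_s$. Every query has $|f-\bar f|\le\beta_t\le\Delta$. If $j=0$, then $c=0$ and $\|u\|\le H$, so
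$$|\hat r-f|\le3\Delta+\|a\|\|u\|\le4\Delta.$$

Now let $j\ge1$. Conditioning on $\mathcal F_s$ fixes the queries, $y$, $u$ and $\mathcal C$. The audit selections, audit labels and coins of level $s$ still use fresh seeds.

**Step 1: the forecasts $\phi$ are mostly accurate.** Gaussian tails give $\pi(\mathcal C)\ge1-2KTe^{-L}\ge1/2$. Let $G=u+\mathcal C$. Since $\mathcal C$ is symmetric,
$$\pi(G)=e^{-L\|u\|^2/H^2}\int_{\mathcal C}\cosh(2Lu^\top g/H^2)\,d\pi(g)\ge\tfrac12e^{-LM_j}.$$
For $g\in G$, every query has $|e_g-\bar f|\le3\Delta$, and hence $|e_g-f|\le4\Delta$.

For an audit, define
$$h=|f-\phi|\,\mathbf 1\{|f-\phi|>10\Delta\},\qquad\psi_g=\psi(e_g-\phi).$$
Fix $g\in G$. If $\psi_g\ne0$, then $f-\phi$ has the sign of $\psi_g$ and $|f-\phi|\ge\Delta$. If $h>0$, then $|\psi_g|=1$.

Use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, together with $(z-\phi)^2\le36L$. Averaging over $z$ gives
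$$\mathbb E\frac1{1+\eta\psi_g(z-\phi)}\le1-\eta|\psi_g||f-\phi|+72L\eta^2|\psi_g|\le1-\frac\eta2|\psi_g||f-\phi|\le e^{-\eta h/2}.$$
So $\omega(g)^{-1}\exp(\frac\eta2\sum h)$ is a supermartingale for every $g\in G$.

The choice of $\phi$ keeps $\int\omega\,d\pi=1$. Cauchy–Schwarz then gives $\int_G\omega^{-1}d\pi\ge\pi(G)^2$. Integrating the supermartingales over $G$ yields $\mathbb E\exp(\frac\eta2\sum h)\le1/\pi(G)$. Therefore, except with probability $e^{-L}$,
$$\sum_{\text{audits}}h\le\frac2\eta(LM_j+\ln2+L)\le\frac{6LM_j}\eta.\tag{7}$$

**Step 2: there are few patches.** The potential $\Phi=\|c-u\|^2/H^2$ starts at no more than $M_j$. Projection does not increase it, so a patch changes it by at most
$$1+\frac{2\chi}\Delta a^\top(c-u).$$
We have $a^\top(c-u)=a^\top(y-u)-\hat r$ and $|a^\top(y-u)-\phi|\le13\Delta+h$. In a dispute, $\chi(\hat r-\phi)>14\Delta$. The change is therefore at most $-1+2h/\Delta$.

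Since $\|c-u\|\le2H\sqrt{M_j}$, the change is also at most $1+4\sqrt{M_j}\le-1+6M_j$. Put $h'=\min\{2h/\Delta,6M_j\}$. As $\Phi\ge0$, the number of patches is at most $M_j+\sum_{\text{heads}}h'$. By (2) and (7), except with further probability $e^{-L}$,
$$\sum_{\text{heads}}h'\le2\gamma\sum_{\text{audits}}h'+6LM_j\le30LM_j.$$
Thus there are at most $31LM_j$ patches, and the cap never prevents one.

**Step 3: there are few wrong queries.** Every dispute with heads is now a patch. By (2), there are at most $64LM_j/\gamma$ disputes. By (7), at most $LM_j/\gamma$ audits have $h>0$. An audited wrong query is a dispute or has $h>0$, so there are at most $65LM_j/\gamma$ of these.

In each round, the conditional probability of auditing a wrong query of this cell is $p_{s,j}$ times the number of such queries in that round. Another application of (2) gives
$$p_{s,j}\cdot\#\{\text{wrong queries}\}\le130LM_j/\gamma+2L\le132LM_j/\gamma.$$
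In total we excluded four events of probability at most $e^{-L}$ each. ∎

### A.5 Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* A fit round increases $\ln\det A$ by $\ln(1+w^2)\ge\Delta_s^2/(2H^2)$. The quantity $\ln\det A$ starts at zero and never exceeds $d\ln(1+T)$. ∎

*Proof of Theorem 1.* Let $\bar B=\sum_t(\max_k\bar f_{t,k}-\bar f_{t,k_t})$. Apply the sub-Gaussian martingale bound to the noise of $k_t^*$ and of $k_t$. On the event of Lemma 1, except with probability $2e^{-L}$,
$$B(T)\le\bar B+2\sum_t\beta_t+2\sqrt{2TL}.\tag{8}$$
It suffices to bound $\bar B$ in the ideal run. If $\Delta_*>1$, then $\bar B\le2T\le2L^4\alpha\sqrt{dT}$ and we are done. Assume $\Delta_*\le1$.

Work on the event that Lemmas 2 and 3 hold for all cells, and that each level $s$ has at most $2T\Delta_*/\Delta_s+L$ audits. The latter follows from (2). There are at most $T(T+3)$ cells and $e^{-L}=(\delta/(8KT))^{10}$, so all the failure probabilities sum to less than $\delta$.

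A query that is not wrong has $|\hat r-\bar f|\le25\Delta_s$. If no query is wrong, elimination keeps the best active item under $\bar f$, and all survivors are within $100\Delta_s$ of it.

For a round that is not skipped, let $s$ be the first level at which it ends or has a wrong query. By induction, every item of $\hat A_s$ has gap at most $200\Delta_s$. The recommended item lies in $\hat A_s$. We sum the contributions to $\bar B$ by type.

- **Skipped rounds.** There are at most $2LQ/q_0$. By (1), they contribute at most $2\alpha\sqrt{dT}$.
- **Stops.** These contribute at most $200(\sum_t\beta_t+T\Delta_*)$.
- **Fits.** Put $F=2(J+1)H^2d\ln(1+T)$. Level $s$ has $N_s\le F/\Delta_s^2$ fits, and $\sum_sN_s\le T$. Splitting at $\Delta_s=\sqrt{F/T}$ gives $\sum_s\Delta_sN_s\le3\sqrt{FT}$. The contribution is $O(\alpha\sqrt{(J+1)dTL^3})$.
- **Audits.** These contribute $O(LT\Delta_*+L)=O(L^5\alpha\sqrt{dT})$.
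- **Wrong queries.** By (1), $m_jM_j\le4LQ/q_0\le32L^3\alpha^2d$. By Lemma 3, each cell contributes $O(L^2Jm_jM_j/\Delta_*)$. All cells together contribute $O(L^8\alpha^2d/\Delta_*)=O(L^4\alpha\sqrt{dT})$.

Substituting in (8) and using $\alpha^2d\le d+\Gamma$ proves the first claim.

If $Q\le L$, then $\alpha=1$ and the algorithm is in the plain mode. Only stops and fits contribute, $J=0$, and $\sum_t\beta_t\le\sqrt{2LQT}\le L\sqrt{2T}$. This proves the second claim. ∎

### A.6 Proof of Theorem 2

Let $\sigma=\sqrt{Q/T}$ and use independent standard Gaussian reward noise. It suffices to force each of the three terms separately.

**The term $\sqrt{dT}$.** Use exact contexts and $d$ blocks of $\lfloor T/d\rfloor$ rounds. In block $i$, item 1 has the $i$-th basis vector as its context. All other contexts are zero. Give $\theta^*$ independent uniform entries $\pm\frac12\sqrt{d/T}$, so that $\|\theta^*\|\le1$.

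Flipping one sign changes the law of the interaction by KL divergence at most $1/2$. By Pinsker's inequality, each round in a block has a suboptimal recommendation with probability at least $1/4$. The expected regret is at least $\sqrt{dT}/16$.

**The term $\sigma T$.** Let $\theta^*$ be a unit vector, and let all hidden contexts be independent $\mathcal N(0,\sigma^2I)$. Every learner has expected reward zero. The oracle earns at least $\sigma/\sqrt\pi$ per round in expectation.

**The term involving $\Gamma$.** Put
$$\Delta=\frac1{200}\sqrt{\frac{\Gamma}{T\ln(2T)}}.$$
We may assume $\Gamma\ge10^8Q$ and $\Delta\ge20\sigma$, since otherwise $T\Delta=O(\sigma T)$ and the preceding bound suffices.

*Sizes.* Set
$$k_0=\min\{\kappa,\lceil dQ\rceil\},\qquad n=\lceil(dQ/k_0)^{1/3}\rceil,\qquad N=nk_0.$$
If $\kappa\le dQ$, then $x=(dQ/\kappa)^{1/3}\ge1$ satisfies $x\le n\le2x$ and $\Gamma=\kappa x^2=dQ/x$. If $\kappa>dQ$, then $n=1$, $N=\lceil dQ\rceil$ and $\Gamma=dQ$. In both cases,
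$$nN\ge\Gamma,\qquad n\Gamma\le2dQ,\qquad N\le2\Gamma.\tag{9}$$
It follows that $n\le d/2$, $10^4\le N\le\min\{K,2T\}$, and $d'=\lfloor(d-1)/n\rfloor\ge d/(4n)$.

Choose unit vectors $v_1,\dots,v_N\in\mathbb R^{d'}$ with
$$|v_i^\top v_{i'}|\le\zeta:=\sqrt{4\ln N/d'}\qquad(i\ne i').$$
Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. By (9), $\Delta^2\zeta^2\le32\sigma^2/200^2$. Hence $\Delta\zeta\le\sigma/20$ and $\zeta\le1/400$.

*Means.* Use $n$ clusters of $k_0$ items, and give all other items the exact context zero. Give each cluster its own block of $d'$ coordinates. Reserve one more coordinate, with basis vector $e_0$.

Split $v_1,\dots,v_N$ into $n$ groups of size $k_0$. In round $t$, each cluster displays group $t\bmod n$ as its items' means, placed in its own block.

For each cluster $\ell$, draw a *special* index $I_\ell$ uniformly from $[N]$, independently. Let $\theta^*$ equal $\Delta v_{I_\ell}$ in block $\ell$ and $1/2$ along $e_0$. By (9) and $dQ\le T$, we have $\|\theta^*\|^2=1/4+n\Delta^2\le1$. Each value of $I=(I_\ell)$ will define one instance.

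*Errors.* For $|\xi|\le0.1$, the density of $\mathcal N(\xi,0.9)$ is at most $0.9^{-1/2}e^{5\xi^2}<1/0.9$ times that of $\mathcal N(0,1)$. Hence
$$\mathcal N(0,1)=0.9\,\mathcal N(\xi,0.9)+0.1\,\nu_\xi$$
for a probability law $\nu_\xi$ with mean $-9\xi$. Define
$$\xi_{\ell,i}=-\frac{2\Delta}\sigma v_i^\top v_{I_\ell}\quad(i\ne I_\ell),\qquad\xi_{\ell,I_\ell}=0.$$
These numbers have absolute value at most $0.1$.

Before round 1, independently *mask* each cluster with probability $0.9$. When item $k$ of cluster $\ell$ displays $v_i$, set $x^*_{t,k}=\mu_{t,k}+\sigma Z_{t,k}e_0$. Given the masks, the $Z_{t,k}$ are independent. Their law is $\mathcal N(\xi_{\ell,i},0.9)$ if the cluster is masked, and $\nu_{\xi_{\ell,i}}$ otherwise.

For every fixed $I$, each $Z_{t,k}$ is standard Gaussian and the clusters are independent. So both assumptions hold. The displayed means and covariances do not depend on $I$. In a masked cluster, the reward for $v_i$ is Gaussian with mean $\Delta\mathbf 1\{i=I_\ell\}$ and variance $1+0.9\sigma^2/4$.

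*Masked special vectors are hard to find.* Let $n_0=\lceil20T/n\rceil\le21T/n$ and $n_1=T/(10n)$. Fix a cluster $\ell$. Condition on its being masked, and on the indices and masks of all other clusters.

Stop the interaction at the $n_0$-th recommendation from cluster $\ell$, or at time $T$. Let $Y_i$ count the recommendations of $v_i$ from this cluster until then. Let $P_i$ be the law when $I_\ell=i$, and $P_0$ the law when all reward means of this cluster are zero. Then
$$\sum_iY_i\le n_0,\qquad\mathrm{KL}(P_0\|P_i)\le\tfrac12\Delta^2\,\mathbb E_0Y_i.$$
The inequalities of Markov, Pinsker and Jensen, followed by (9), give
$$\frac1N\sum_iP_i(Y_i\ge n_1)\le\frac{n_0}{n_1N}+\sqrt{\frac{n_0\Delta^2}{4N}}\le0.05.\tag{10}$$

*Counting recommendations.* A special vector is displayed at most $2T/n$ times, and $T/n$ times on average over $I$. The expected number of recommendations of special vectors is at most the sum of four terms.

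- Unmasked clusters contribute at most $0.1T$.
- At most $n/20$ clusters are recommended more than $n_0$ times. They contribute at most $0.1T$.
- By (10), masked clusters with $Y_{I_\ell}\ge n_1$ contribute at most $0.1T$.
- The remaining clusters contribute at most $nn_1=0.1T$.

In each round, some special vector is displayed with probability $1-(1-1/n)^n\ge0.63$. So in at least $0.23T$ rounds in expectation, one is available and none is recommended. Each such round has gap at least $\Delta(1-\zeta)$ under $\bar f$.

Finally, $\mathbb E[\max_kf_{t,k}\mid I]\ge\max_k\bar f_{t,k}$. Given $I$ and the masks, the current errors are independent of $k_t$ and have means at most $0.45\sigma$. Therefore
$$\mathbb EB(T)\ge0.23(1-\zeta)T\Delta-0.45\sigma T\ge0.2\,T\Delta.$$
Some fixed $I$ attains at least this average. ∎

### A.7 Proof of Corollary 1

For the upper bound, take $Q=\lambda_*^2(1+\ln T)$. Then $\Gamma\le d(1+\ln T)$ and $\sum_t\sigma_t\le2d^{1/4}\sqrt T$, so Theorem 1 gives $\tilde O(\sqrt{dT})$.

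For the lower bound, apply Theorem 2 with $Q=\rho^2\lambda_*^2$. Its instances are admissible for the given schedule because $\sqrt{Q/T}\le\rho\lambda_*/\sqrt t$. Since $dQ\ge\rho^2d$ and $\kappa d^2Q^2\ge\rho^4d^3$, we have $\Gamma\ge\rho^{4/3}d$. ∎
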